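\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\W}{\bm{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\tilde}{\widetilde}

\title[Column-Symmetric Polynomials and Transformers]{Approximation of Column-Symmetric Polynomials by Transformers: A Short Proof via Power Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Transformers share their parameters among the columns of the input, which suits them to functions that ignore the order of the columns. Takeshita and Imaizumi made this quantitative: a single-head Transformer approximates a normalized column-symmetric polynomial with positive coefficients, with bounds on width, depth and error that are all independent of the number of columns. We give a short, self-contained proof of their theorem. It rests on a determinant identity, which expands the target into products of averages, and on a residual multiplication network that preserves $[-1,1]$. The same argument allows coefficients of either sign and makes the depth logarithmic, rather than linear, in the degree.
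\end{abstract}

\maketitle

\section{Introduction}

The Transformer \citep{Vas17} is the standard architecture for language models, and its expressive power is a basic theoretical question. \citet{Yun20} proved that it is a universal approximator of continuous permutation equivariant maps. Universality leaves open how large the network must be, and in particular how its size depends on the number $n$ of input columns.

\citet{TI25} found a class of targets for which the size need not depend on $n$ at all. Let $f$ be a degree-$s$ polynomial on $[0,1]^{d\times n}$ that is invariant under column permutations, has positive coefficients, and is bounded by $1$. Their Theorem~1 provides a single-head Transformer of width at most $12(2d)^sN$ and depth at most $2sL+3s$ whose error is less than $8^sN^{-L}$. Their network builds symmetrized monomials by a recursion that alternates products and subtractions. The intermediate values have to be rescaled and clipped, and a long induction follows the errors through the cancellations.

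In this paper, we give a simpler proof of that theorem. The idea is to carry out all cancellations exactly, before any network is built. Expanding one determinant writes $f$ as a linear combination of products of averages, with coefficients whose absolute values sum to at most $4^{s-1}$. Up to its final linear combination, the network then only multiplies and averages numbers in $[-1,1]$. Neither operation amplifies errors, so the error analysis reduces to the triangle inequality.

\subsection{Related Works}

The closest work is \citet{TI25}, which contains the only earlier proof of the theorem that we know. We indicate here where our ingredients come from. No cited result is needed in the proofs.

\subsubsection{Approximation of Products by Neural Networks}
\citet{Yar17} approximated squares by means of the sawtooth functions of \citet{Tel15}, and obtained products by polarization. \citet{Lu21} extended the construction to arbitrary width and depth, and \citet{Huy25} discusses constructions of this kind in terms of folding. Our Proposition~\ref{prop:mult} is a variant of their method, arranged to run directly in residual layers and to need no clipping. Multiplying many factors along a balanced tree is also standard; see \citet{SH20}.

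\subsubsection{Approximation by Symmetric Networks and Transformers}
Applying a map to each column, pooling, and applying a second map is the Deep Sets scheme of \citet{Zah17}. Power sums serve as the pooled features in the universality proofs of \citet{SL20} and \citet{Alb23}. \citet{TI25} follow this scheme and pool by uniform attention, and we keep both choices. More recently, \citet{Sie26} and \citet{dF26} obtained rates for Transformers on general smoothness classes, with bounds that depend on $n$.

\subsubsection{Expansions in Power Sums}
The expansion of a sum over distinct indices into power sums is classical. It is a form of the Binet--Minc formula for permanents \citep{Min79,Beb82}, and Lemma~3 of \citet{TI25} is its recursive version. We use it only to bound coefficients. The binomial estimate that ends Section~\ref{sec:expand} also appears in Section~8 of \citet{TI25}.

\subsection{Notation}
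The columns of $\X=(x_{aj})\in\R^{d\times n}$ are $\x_1,\dots,\x_n$. We write $\bm{1}$ for an all-ones column vector, $S_r$ for the symmetric group on $\{1,\dots,r\}$, and $\cyc(\tau)$ for the number of cycles of $\tau\in S_r$, fixed points included. The function $\ReLU(t)=\max(t,0)$ acts entrywise. For a polynomial $f$, the sum of the absolute values of its coefficients is $\|f\|_1$.

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:outline} states two propositions, which are proved in Sections~\ref{sec:expand} and~\ref{sec:mult} and combined in Section~\ref{sec:combine}. Section~\ref{sec:disc} compares the argument with the original one.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Transformers}
We use the architecture of \citet{TI25} with one head.

\begin{defi}[Transformer]
On matrices $\Z$ with $D$ rows, an \emph{attention layer} and a \emph{feed-forward layer} with $R$ hidden units are the maps
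\begin{align*}
\mathrm{Attn}(\Z)&=\Z+\W_O\W_V\Z\cdot\mathrm{softmax}\big[(\W_K\Z)^\top\W_Q\Z\big],\\
\mathrm{FF}(\Z)&=\Z+\W_2\,\ReLU(\W_1\Z+\bm{b}_1\bm{1}^\top)+\bm{b}_2\bm{1}^\top,
\end{align*}
where $\W_O,\W_V,\W_K,\W_Q\in\R^{D\times D}$, $\W_1^\top,\W_2\in\R^{D\times R}$, $\bm{b}_1\in\R^R$, $\bm{b}_2\in\R^D$, and the softmax normalizes each column. A \emph{single-head Transformer} of \emph{depth} $k$ is a composition of $k$ blocks $\mathrm{FF}\circ\mathrm{Attn}$. Its \emph{width} is the largest of $D$ and the numbers $R$.
\end{defi}

\citet{TI25} call $D$ alone the width, so our width bounds imply theirs. An attention layer with $\W_O=\bm{O}$ is the identity.

As in Proposition~2 of \citet{TI25}, the input $\X$ is padded with zeros to a $D\times(n+1)$ matrix, and the result is read from the last column. We let $\TF(\X)$ be the bottom entry of that column.

\subsection{Symmetric Polynomials}

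\begin{defi}
A polynomial $f$ in the entries of $\X$ is \emph{column-symmetric} if $f(\x_{\sigma(1)},\dots,\x_{\sigma(n)})=f(\X)$ for all $\sigma\in S_n$.
\end{defi}

\section{Approximation of Column-Symmetric Polynomials}
\label{sec:main}

The second assertion below is Theorem~1 of \citet{TI25}. The first records what our proof gives.

\begin{thm}
\label{thm:main}
Let $d,n,s,N,L$ be positive integers, and let $f$ be a column-symmetric polynomial on $\R^{d\times n}$ of degree at most $s$. There is a single-head Transformer $\TF$ of width at most $4(2d)^sN$ and depth at most $2L\lceil\log_2s\rceil+1$, in which all attention layers but one are the identity, such that
\begin{equation}
\label{eq:main}
\max_{\X\in[0,1]^{d\times n}}|f(\X)-\TF(\X)|\le(s-1)\,4^{s-1}\,\|f\|_1\,N^{-2L}.
\end{equation}
In particular, if $f$ has positive coefficients and $|f|\le1$ on $[0,1]^{d\times n}$, then $\TF$ has width at most $12(2d)^sN$, depth at most $2sL+3s$, and error less than $8^sN^{-L}$.
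\end{thm}

\subsection{Example}

\begin{ex}
\label{ex:one}
Example~2 of \citet{TI25} takes $d=2$, $n=3$, $s=4$ and
\[
f(\X)=\frac19\Big(\sum_{i\ne j}x_{1i}^2\,x_{1j}x_{2j}+\sum_jx_{1j}\Big),
\]
for which $\|f\|_1=1$. The bounds stated there are width $3072N$, depth $8L+12$ and error $4096N^{-L}$. Theorem~\ref{thm:main} gives $1024N$, $4L+1$ and $192N^{-2L}$.
\end{ex}

\section{Proof Outline}
\label{sec:outline}

\subsection{Products of Power Means}
We index monomials by words. Some monomials are then listed several times, which is harmless and makes counting immediate.

\begin{defi}[Power means]
A \emph{word} is a nonempty string $w=a_1\cdots a_k$ of letters from $\{1,\dots,d\}$. Its monomial and its \emph{power mean} are
\[
\x_j^w\coloneqq x_{a_1j}\cdots x_{a_kj},\qquad \mu_w\coloneqq\frac1n\sum_{j=1}^n\x_j^w .
\]
A \emph{phrase} is a nonempty list $\pi=(w_1,\dots,w_m)$ of words, and $\mu_\pi\coloneqq\mu_{w_1}\cdots\mu_{w_m}$. Let $\cP$ be the set of phrases with at most $s$ letters in total.
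\end{defi}

For instance, the polynomial in Example~\ref{ex:one} is $\mu_{11}\mu_{12}-\frac13\mu_{1112}+\frac13\mu_1$. A phrase with $k$ letters is a string of length $k$ in which each of the $k-1$ gaps is either cut or not. Hence
\begin{equation}
\label{eq:count}
|\cP|=\sum_{k=1}^s2^{k-1}d^k<(2d)^s .
\end{equation}

\subsection{Summary of the Proof of Theorem~\ref{thm:main}}
The first proposition is purely algebraic.

\begin{prop}
\label{prop:expand}
Every column-symmetric polynomial $f$ of degree at most $s$ can be written as
\[
f=c_0+\sum_{\pi\in\cP}c_\pi\mu_\pi\qquad\text{with}\qquad\sum_{\pi\in\cP}|c_\pi|\le4^{s-1}\|f\|_1 .
\]
\end{prop}

The second supplies the only approximate operation in the network.

\begin{prop}
\label{prop:mult}
For all positive integers $N,L$, there is an operation $*:[-1,1]^2\to[-1,1]$ with $0*0=0$ and
\[
|u*v-uv|\le N^{-2L}
\]
that is computed by $L$ feed-forward layers with $4N$ hidden units each. In every column, these layers read $u$ and $v$ from two given rows (possibly equal), change only three other rows that are initially zero, and leave $u*v$ in one of the three.
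\end{prop}

The network evaluates the expansion of Proposition~\ref{prop:expand} with $*$ in place of multiplication, in the order shown in Table~\ref{tab:steps}.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c}
Step & Target & Layers \\ \hline\hline
1 & monomials $\x_j^w$ & $L\lceil\log_2s\rceil$ feed-forward \\ \hline
2 & power means $\mu_w$ & one attention \\ \hline
3 & products $\mu_\pi$ & $L\lceil\log_2s\rceil$ feed-forward \\ \hline
4 & $f$ & one feed-forward
\end{tabular}
\medskip
\caption{The steps of the construction}
\label{tab:steps}
\end{table}

\section{Proof of Proposition~\ref{prop:expand}}
\label{sec:expand}

The polynomial $f$ equals its average over all column permutations. By linearity, it suffices to show that the average $g$ of a single nonconstant monomial is a combination of the $\mu_\pi$ whose coefficients have absolute sum at most $4^{s-1}$. If the monomial involves exactly $r$ columns, then $r\le\min(n,s)$ and
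\[
n(n-1)\cdots(n-r+1)\,g=\sum_{j_1,\dots,j_r\text{ distinct}}\x_{j_1}^{w_1}\cdots\x_{j_r}^{w_r}
\]
for some $(w_1,\dots,w_r)\in\cP$.

The $r\times r$ matrix of Kronecker symbols $(\delta_{j_a,j_b})_{a,b}$ is the identity if $j_1,\dots,j_r$ are distinct, and has two equal rows otherwise. We may therefore sum over all indices, with its determinant as a weight. The right-hand side becomes
\[
\sum_{\tau\in S_r}\sgn(\tau)\sum_{j_1,\dots,j_r=1}^n\ \prod_{a=1}^r\delta_{j_a,j_{\tau(a)}}\,\x_{j_a}^{w_a}
=\sum_{\tau\in S_r}\sgn(\tau)\,n^{\cyc(\tau)}\prod_{C\text{ cycle of }\tau}\mu_{w_C},
\]
where $w_C$ is the concatenation of the words $w_a$ with $a\in C$. Indeed, the Kronecker symbols force a common index on each cycle $C$, and summing over that index gives $n\mu_{w_C}$. Each product on the right is one of the $\mu_\pi$ with $\pi\in\cP$.

We have $\sum_{\tau\in S_r}n^{\cyc(\tau)}=n(n+1)\cdots(n+r-1)$: when a permutation is built by inserting $1,\dots,r$ in turn, the element $i+1$ either opens a new cycle, with weight $n$, or is placed directly after one of the $i$ earlier elements. So the coefficients of $g$ have absolute sum at most
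\[
\prod_{i=0}^{r-1}\frac{n+i}{n-i}\le\prod_{i=0}^{r-1}\frac{r+i}{r-i}=\binom{2r-1}{r}\le4^{r-1}\le4^{s-1}.
\]
Here we used $n\ge r$ and $2\binom{2r-1}{r}=\binom{2r-1}{r-1}+\binom{2r-1}{r}\le2^{2r-1}$. \qed

\section{Proof of Proposition~\ref{prop:mult}}
\label{sec:mult}

\subsection{Approximating Products}
Put $h_\ell=N^{-\ell}$ and $\rho_\ell(t)=\dist(t,2h_\ell\mathbb{Z})$, so that $0\le\rho_\ell(t)\le\min(|t|,h_\ell)$. For $u,v\in[-1,1]$ and each sign, let
\[
t_0^\pm=\frac{u\pm v}{2},\qquad t_\ell^\pm=\rho_\ell(t_{\ell-1}^\pm)\quad(1\le\ell\le L).
\]
Then $|t_\ell^\pm|\le h_\ell$ for $0\le\ell\le L$, and $|t_L^\pm|\le|t_0^\pm|\le1$. Define
\begin{equation}
\label{eq:star}
u*v\coloneqq\big[(t_0^+)^2-(t_L^+)^2\big]-\big[(t_0^-)^2-(t_L^-)^2\big].
\end{equation}
Both brackets lie in $[0,1]$, so $u*v\in[-1,1]$, and clearly $0*0=0$. Since $uv=(t_0^+)^2-(t_0^-)^2$, we get $|u*v-uv|=|(t_L^+)^2-(t_L^-)^2|\le N^{-2L}$.

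\subsection{Realization by Feed-forward Layers}
The interval $[-h_{\ell-1},h_{\ell-1}]$ consists of the $2N$ pieces $[ih_\ell,(i+1)h_\ell]$ with $-N\le i<N$. On each piece, $\rho_\ell(t)=\pm(t-c)$ for a fixed sign and a constant $c$, and so $t^2-\rho_\ell(t)^2=2ct-c^2$. Thus the continuous functions
\[
\rho_\ell(t)-t\qquad\text{and}\qquad t^2-\rho_\ell(t)^2
\]
are affine on every piece. On $[-h_{\ell-1},h_{\ell-1}]$, each of them is therefore a constant plus a linear combination of the $2N$ units $\ReLU(t-ih_\ell)$, $-N\le i<N$. The coefficients are the first slope and the successive changes of slope.

Call the three zero entries $z^+$, $z^-$ and $y$. Before layer $\ell$ we maintain
\[
t_{\ell-1}^\pm=\frac{u\pm v}{2}+z^\pm,
\]
which holds for $\ell=1$. This makes $t_{\ell-1}^\pm$ a linear function of the current column. With $2N$ hidden units for each sign, layer $\ell$ can then
\[
\text{add }\ t_\ell^\pm-t_{\ell-1}^\pm\ \text{ to }z^\pm,\qquad\text{and add }\ \pm\big[(t_{\ell-1}^\pm)^2-(t_\ell^\pm)^2\big]\ \text{ to }y .
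\]
The first update maintains the relation. The second telescopes, so that $y$ equals \eqref{eq:star} after $L$ layers. \qed

\section{Combining the Propositions to Prove Theorem~\ref{thm:main}}
\label{sec:combine}

\subsection{Construction}
Let $K=\lceil\log_2s\rceil$. Every quantity below is written into fresh rows of the zero padding. Several products of available quantities can therefore share the same $L$ layers, with their hidden units side by side. Both $*$ and averaging preserve $[-1,1]$, so Proposition~\ref{prop:mult} applies to every product.

\emph{Step 1.} For one-letter words, $\tilde\x_j^w\coloneqq\x_j^w$ is part of the input. In round $i=1,\dots,K$, take all words $w$ whose length lies in $(2^{i-1},2^i]$ and is at most $s$. Split each as $w=w'w''$ with both parts of length at most $2^{i-1}$, and compute $\tilde\x_j^w\coloneqq\tilde\x_j^{w'}*\tilde\x_j^{w''}$ in every column $j$. In the padding column these values vanish, because $0*0=0$.

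\emph{Step 2.} An attention layer with $\W_K=\W_Q=\bm{O}$ and $\W_O=\bm{I}$ is the map $\Z\mapsto\Z+\frac1{n+1}\W_V\Z\bm{1}\bm{1}^\top$. Let $\W_V$ send the row of each word $w$ to a fresh row, with factor $(n+1)/n$, and be zero elsewhere. Every entry of that fresh row becomes $\tilde\mu_w\coloneqq\frac1n\sum_{j=1}^n\tilde\x_j^w$.

\emph{Step 3.} Repeat Step~1 with phrases in place of words and words in place of letters. Starting from the $\tilde\mu_w$, this computes $\tilde\mu_\pi\coloneqq\tilde\mu_{\pi'}*\tilde\mu_{\pi''}$ for every $\pi\in\cP$ with two or more words, where $\pi',\pi''$ are the two parts of $\pi$. A phrase in $\cP$ has at most $s$ words, so $K$ rounds suffice.

\emph{Step 4.} With the coefficients of Proposition~\ref{prop:expand}, one feed-forward layer writes
\[
\TF(\X)=c_0+\sum_{\pi\in\cP}c_\pi\tilde\mu_\pi
\]
into the last row. It needs two hidden units, as $t=\ReLU(t)-\ReLU(-t)$.

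\subsection{Size of the Network}
There are $2KL+1$ feed-forward layers, one per block. Step~2 is the attention layer of block $KL+1$, and all other attention layers are the identity. A word occupies at most three rows in Step~1, input rows included, and one in Step~2. A phrase with two or more words occupies three rows in Step~3. Counting the output row, \eqref{eq:count} gives $D\le4|\cP|+1\le4(2d)^s$. No layer works on more than $|\cP|$ products, so each has at most $4(2d)^sN$ hidden units.

\subsection{Approximation Error}
Let $\varepsilon=N^{-2L}$. We claim that each quantity in Steps~1--3 whose index has $k$ letters is within $(k-1)\varepsilon$ of its exact value. The inputs are exact, and averaging preserves an error bound. For a product of factors with $k'$ and $k''$ letters, all exact and computed values lie in $[-1,1]$, so
\begin{equation}
\label{eq:error}
|\tilde u*\tilde v-uv|\le\varepsilon+|\tilde u-u|+|\tilde v-v|\le(k'+k''-1)\varepsilon .
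\end{equation}
This proves the claim. Proposition~\ref{prop:expand} now gives
\[
|f(\X)-\TF(\X)|\le\sum_{\pi\in\cP}|c_\pi|\,|\mu_\pi-\tilde\mu_\pi|\le4^{s-1}\|f\|_1\,(s-1)\varepsilon,
\]
which is \eqref{eq:main}.

Finally, if $f$ has positive coefficients and $|f|\le1$ on $[0,1]^{d\times n}$, then $\|f\|_1=f(\bm{1},\dots,\bm{1})\le1$. The second assertion follows from $K\le s$, $(s-1)4^{s-1}<8^s$ and $N^{-2L}\le N^{-L}$. \qed

\section{Discussions}
\label{sec:disc}

\subsection{Comparison with the Original Proof}
The main saving is that the network never computes the individual symmetrized monomials. This removes Proposition~3 of \citet{TI25}, with its rescaling and clipping, and \eqref{eq:error} takes the place of the error induction in their Section~7.2.

Their supporting lemmas also become unnecessary. The observation that $t^2-\rho_\ell(t)^2$ is piecewise affine replaces the two inductions on sawtooth functions (their Lemmas~1 and~7). The skip connection accumulates the telescoping sum, so no ordinary network has to be converted into a residual one (their Lemma~2). Averaging over permutations replaces the elimination of leading terms (their Lemma~6), and \eqref{eq:count} replaces the enumeration of exponent vectors (their Lemma~5 and Section~7.1).

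\subsection{Discussion on the Model}
The padding column is kept only to match the original setting. Without it, the proof is unchanged except that the attention in Step~2 averages over $n$ columns and the factor $(n+1)/n$ becomes $1$. In both versions, every column carries the output. As in \citet{TI25}, the weights may depend on $n$ while the size does not, and the width is exponential in $s$. We do not claim that the bounds are optimal.

\end{document}
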